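\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb, amsmath, amsthm, enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ML}{\mathrm{ML}}

\begin{document}
\begin{frontmatter}

\title{Sharp Smoothness Thresholds for Approximate Score Equivalence in Bivariate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian scoring function is score-equivalent if it gives equal values to models that represent the same distributions. Such scores are known for finite staged trees and for Gaussian networks. We determine when this property can be approached without a parametric model, for the two orders of a variable $X\in[0,1]^d$ and a categorical or continuous variable $Y$. Densities are positive, and in each order the first margin has a non-atomic prior and is independent of the conditional. Suppose that the log odds ratio function has smoothness $s$ in $x$ and is smooth enough in $y$. There are two thresholds. If the support of its prior is a H\"older ball, then the Bayes factor between the orders can be held arbitrarily close to one, uniformly over datasets, when $s>d$, and its logarithm cannot be bounded when $s\le d$. If its prior is a Mat\'ern Gaussian process, then the orders can be made nearly indistinguishable when $s>d/2$. When $s\le d/2$, one rule recovers the order from the joint density almost surely, whatever the remaining priors are. Above each threshold, we find how much smoothness the prior for the density of $X$ has to give up.
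\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Staged trees are graphical models that describe a process through the order in which its events unfold. As with Bayesian networks, different graphs can represent the same set of distributions, and \citet{gorgen18} describe these equivalence classes through the swap and resize operators. Equivalent trees may order the events differently, and so may have different causal readings. A scoring function that is constant on each class is called \emph{score-equivalent}. It protects the analyst from reading a causal order into an artefact of the prior.

For discrete Bayesian networks, the BDe family of scores has this property \citep{heckerman95}. \citet{hughes22} obtained it for staged trees with their BDepu score, which spreads an imaginary sample uniformly over the root-to-leaf paths. They trace the property to the conservation of prior mass, suggest that priors which do not conserve mass carry causal information, and call for a general study of score-equivalent scores.

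Much less is known once one of the variables is a measurement. The normal-Wishart prior gives a score-equivalent score for Gaussian networks, and \citet{geiger02} remark that they know of no family, other than the Gaussian and multinomial ones, that meets their assumptions. For two variables, exact score equivalence with independent priors amounts to the strong hyper Markov property of \citet{dawid93}. \citet{byrne14} construct priors with this property for logistic regression on a finite covariate space. Other work puts the failure of score equivalence to use. \citet{dhir24} show that the two orders can have equal scores only if the prior factorises in both, and they infer causal direction from nonparametric Bayes factors. This leaves a basic question. Could the preference of a nonparametric score for one order be removed by a better choice of priors, and at what cost?

In this paper, we answer this question for a variable $X\in[0,1]^d$ and a variable $Y$ with values in a finite set or a cube. Densities are positive, and in each order the first margin has a non-atomic prior and is independent of the conditional. The analyst chooses a prior for the log odds ratio function, with smoothness $s$ in $x$ and enough smoothness in $y$. All the other priors may be tuned freely.

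\begin{itemize}
\item \emph{Uniform equivalence costs $d$ derivatives} (Theorem~\ref{thm:uniform}). Let the support of the chosen prior be a H\"older ball. If $s>d$, the Bayes factor can be confined to $[e^{-\varepsilon},e^{\varepsilon}]$ at all sample sizes, with a log density of $X$ of any smoothness below $s-d$. If $s\le d$, or if that log density has smoothness above $s-d$, the log Bayes factor is unbounded. A bounded log Bayes factor also has a statistical cost. In the order with $X$ first, the posterior for the density of $X$ cannot contract faster than $n^{-(s-d)/(2s-d)}$ at any true density that is bounded away from zero. This exponent is sharp.

\item \emph{Equivalence in probability costs $d/2$ derivatives} (Theorem~\ref{thm:prob}). Let the chosen prior be a Mat\'ern Gaussian process. If $s>d/2$, the two orders can be brought within $\varepsilon$ in total variation, with a log density of $X$ of any smoothness below $s-d/2$. If $s\le d/2$, or if that log density has smoothness at least $s-d/2$, a single rule recovers the order from the joint density almost surely. The rule does not depend on the other priors.
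\end{itemize}

The last statement means that, when the dependence is as rough as Brownian motion, prior independence of cause and mechanism is enough to identify the causal order from one infinite sample. By comparison, the identifiability theorem of \citet{guo23} uses many independent draws of the mechanisms.

The proofs borrow three ideas. Our priors for the margins are noise distributions from differential privacy \citep{hardt10,hall13}, and our bound at $s=d$ adapts the packing argument of \citet{hardt10}. The identifying rule tests whether the cause is uncorrelated with the mechanism, which is the principle of \citet{janzing12}. It does so through higher-order quadratic variations, as used by \citet{istas97}.

Section~\ref{sec:trees} sets out the models. Section~\ref{sec:score} constructs the priors and proves the two theorems. Section~\ref{sec:example} works through the case of a binary outcome, and Section~\ref{sec:discussion} discusses the scope of the results.

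\section{Staged Trees with a Continuous Variable}
\label{sec:trees}

Two finite variables $X$ and $Y$ generate two event trees, according to which is revealed first. If no two nodes are constrained to share their transition probabilities, both trees represent all positive distributions. One passes from the first to the second by resizing it to a single floret and expanding it again. We study this change of order when $X$ has a continuum of values.

Let $\X=[0,1]^d$, with Lebesgue measure. Let $\Y$ be either a finite set with at least two elements or the cube $[0,1]^{d'}$, and write $dy$ for its uniform probability measure. Let $\mathcal P_X$ and $\mathcal P_Y$ be the sets of almost everywhere positive probability densities on these spaces, with the $L^1$ topology. We write $\|\cdot\|$ for the uniform norm. Let $\K$ be the space of continuous functions $k(x,y)$ whose integrals over $x$ alone and over $y$ alone vanish.

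\begin{definition}[Association]
The model $\mathcal P$ consists of the densities
\[
p(x,y)\propto a(x)\,b(y)\,e^{k(x,y)},\qquad a\in\mathcal P_X,\quad b\in\mathcal P_Y,\quad k\in\K .
\]
We call $k$ the \emph{association} of $p$.
\end{definition}

Every positive continuous density belongs to $\mathcal P$. The association is a centred form of the log odds ratio function, so $p$ determines $k$, and then $a$ and $b$. We identify $p$ with $(a,b,k)$. Put
\[
I_kb(x)=\log\int e^{k(x,y)}b(y)\,dy,\qquad I_k^*a(y)=\log\int e^{k(x,y)}a(x)\,dx .
\]
The margins $\mu$ of $X$ and $\nu$ of $Y$, and the conditional density of $Y$, are
\begin{equation}\label{eq:margins}
\mu\propto a\,e^{I_kb},\qquad \nu\propto b\,e^{I_k^*a},\qquad F(y\mid x)=b(y)\,e^{k(x,y)-I_kb(x)} .
\end{equation}
Thus $(b,k)$ parametrises the conditional of $Y$ given $X$, and $(a,k)$ parametrises that of $X$ given $Y$. Both $(\mu,b,k)$ and $(a,\nu,k)$ are coordinate systems on $\mathcal P$.

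For $s>0$, the H\"older space $C^s$, with norm $\|\cdot\|_s$, consists of the functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$. In particular, $C^1$ means Lipschitz. Define
\[
\|k\|_{s,s'}=\sup_y\|k(\cdot,y)\|_s+\sup_x\|k(x,\cdot)\|_{s'},\qquad
\K_L=\{k\in\K:\|k\|_{s,s'}\le L\}.
\]
When $\Y$ is finite, $\|\cdot\|_{s'}$ is the uniform norm and all conditions on $s'$ are void. Bounded subsets of $C^s$ stay bounded under averaging and under composition with smooth functions. Hence there is a finite increasing function $M$ such that, for all $a$ and $b$,
\begin{equation}\label{eq:holder}
\|I_kb\|_s\le M(\|k\|_{s,s'}),\qquad \|I_k^*a\|_{s'}\le M(\|k\|_{s,s'}).
\end{equation}

Given $s$, we fix an integer $r>s+d+1$ and take differences of order $r$ in the first coordinate of $x$:
\[
\Delta_hf(x)=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+ihe_1).
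\]
If $f\in C^t$ then $\Delta_hf=O(h^{\min(t,r)})$. For every real measurable $f$, Lusin's theorem gives $\Delta_hf\to0$ in measure as $h\to0$. The letter $C$ denotes constants that may change from line to line.

\section{Score Equivalence with a Continuous Variable}
\label{sec:score}

\subsection{Bayesian Scores}

\begin{definition}[Forward and backward priors]
A prior $\Pi$ on $\mathcal P$ is \emph{forward} if $\mu$ is independent of $(b,k)$. A prior $\Pi'$ is \emph{backward} if $\nu$ is independent of $(a,k)$. We write $\pi$ for the law of $\mu$ under $\Pi$, and $\pi'$ for the law of $\nu$ under $\Pi'$. The law of $k$ is the \emph{association prior}. The pair has \emph{full margins} if $\pi$ and $\pi'$ are non-atomic and have full support.
\end{definition}

This is global parameter independence. No independence is required between $b$ and $k$, between $a$ and $k$, or between the conditionals at different values of the first variable.

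The score of a dataset $\mathcal D=((x_i,y_i))_{i\le n}$ is its marginal likelihood $\ML(\mathcal D)=\int\prod_ip(x_i,y_i)\,d\Pi$. We define $\ML'$ in the same way from $\Pi'$, and put $\BF_n=\ML/\ML'$. We use jointly measurable versions of densities, and statements about datasets hold outside a null set of datasets.

\begin{lemma}\label{lem:bf}
Let $\Pi$ and $\Pi'$ be priors on $\mathcal P$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item We have $|\log\BF_n|\le\varepsilon$ for all $n$ and all datasets if and only if $e^{-\varepsilon}\Pi'\le\Pi\le e^{\varepsilon}\Pi'$.
\item Suppose that the priors are mutually absolutely continuous, with total variation distance at most $\varepsilon\le1$. Then the two error probabilities of any test between them sum to at least $1-\varepsilon$. Under either prior, $\sup_n|\BF_n-1|\le\sqrt\varepsilon$ with probability at least $1-3\sqrt\varepsilon$.
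\item If the priors are mutually singular, then almost surely $\BF_n\to\infty$ under $\Pi$ and $\BF_n\to0$ under $\Pi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the strong law of large numbers, $p$ is almost surely a measurable function of the infinite sample. Hence the two laws of that sample have the same domination, singularity and total variation properties as the priors. An inequality between measures extends from cylinder sets to all events, which gives (i). The $\BF_n$ form the likelihood ratio martingale of the two laws. Doob's maximal inequality bounds the exceptional probability in (ii) by $2\sqrt\varepsilon$ under $\Pi'$, and hence by $2\sqrt\varepsilon+\varepsilon$ under $\Pi$. Part (iii) is the convergence theorem for likelihood ratios of singular measures.
\end{proof}

\subsection{BDepu}

A first attempt is to discretise $X$ finely and use the BDepu. This keeps score equivalence, but the score loses the ability to detect dependence.

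\begin{example}[The BDepu on a fine tree]\label{ex:bdepu}
Let $X$ have $l$ cells and $Y$ have $c$ categories, and give each path the mass $\alpha/(lc)$. Suppose that the $n$ observed values of $X$ fall in distinct cells, and let $n_y$ be the counts of $Y$. Write $(\alpha)_n$ for the rising factorial. The saturated tree, and the tree in which $Y$ is independent of $X$, have the scores
\[
\frac{(\alpha/(lc))^n}{(\alpha)_n}
\qquad\text{and}\qquad
\frac{(\alpha/l)^n}{(\alpha)_n}\cdot\frac{\prod_y(\alpha/c)_{n_y}}{(\alpha)_n}.
\]
Neither involves the values of $X$.
\end{example}

The limiting prior is a Dirichlet process, whose draws have no density \citep{ferguson73}. We therefore look for priors on $\mathcal P$ itself.

\subsection{Nearly Equivalent Priors}

By \eqref{eq:margins}, a change of order adds $I_kb$ to a log density on $\X$. We will choose a prior that hardly changes under such a shift.

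\begin{lemma}\label{lem:noise}
Let $s,t,\delta>0$. In each of the following cases there is a random function $U\in C^t(\X)$, with full support in $C(\X)$, that has the stated property for every $f\in C^s$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $t<s-d$, the laws of $U+f$ and $U$ are within a factor $\exp(\delta\|f\|_s)$ of each other.
\item If $t<s-d/2$, these laws are mutually absolutely continuous, with total variation distance at most $\delta\|f\|_s$.
\end{enumerate}
On a finite set, both properties can be obtained with the uniform norm.
\end{lemma}

\begin{proof}
It suffices to obtain the bounds with $C\delta$ in place of $\delta$. Let $\mathcal T_j$ be the space of real trigonometric polynomials of period $3$ and degree at most $2^j$ in each coordinate, with the uniform norm over a period. Its dimension $N_j$ is at most $C2^{jd}$. Extend $f$ to a periodic function of comparable H\"older norm. The inequalities of Jackson and Bernstein \citep{nikolskii75} give
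\[
f=\sum_{j\ge0}f_j,\quad f_j\in\mathcal T_j,\quad \|f_j\|\le C2^{-js}\|f\|_s,
\]
and $\|w\|_t\le C2^{jt}\|w\|$ for $w\in\mathcal T_j$.

For (i), choose $\gamma$ with $t+d<\gamma<s$. Let the $U_j\in\mathcal T_j$ be independent, with densities proportional to $\exp(-\delta2^{j\gamma}\|w\|)$, and let $U=\sum_jU_j$. The variable $\delta2^{j\gamma}\|U_j\|$ has a Gamma distribution with shape $N_j$ and scale one. Hence $\sum_j\E\|U_j\|_t<\infty$ and $U\in C^t$. Shifting $U_j$ by $f_j$ changes its density by a factor of at most $\exp(\delta2^{j\gamma}\|f_j\|)$. The product of these factors is at most $\exp(C\delta\|f\|_s)$.

For (ii), choose $t+d/2<\gamma<s$. Let $U$ be the random Fourier series whose real coefficients at frequency $m$ are independent and normal, with standard deviation $\delta^{-1}(1+|m|)^{-\gamma}$. Its $j$th dyadic block has expected uniform norm $O(\sqrt{j+1}\,2^{j(d/2-\gamma)})$, so $U\in C^t$. The Cameron--Martin norm of $f$ is at most $C\delta\sum_j2^{j\gamma}\|f_j\|\le C\delta\|f\|_s$. The Cameron--Martin theorem and Pinsker's inequality give the claim.

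In both cases, each partial sum has a positive density on its space of polynomials, and the tail is independent of it and tends to zero. This gives full support. On a finite set, one block suffices.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $\Lambda$ be a prior on $\K$, and let $t,\varepsilon>0$. In each of the following cases there are a forward prior and a backward prior with full margins, both with association prior $\Lambda$ and with $\log\mu\in C^t$ almost surely, that have the stated property.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\Lambda(\K_L)=1$, $t<s-d$ and $s'>d'$, then $e^{-\varepsilon}\Pi'\le\Pi\le e^\varepsilon\Pi'$.
\item If $\|k\|_{s,s'}<\infty$ almost surely, $t<s-d/2$ and $s'>d'/2$, then the priors are mutually absolutely continuous and within $\varepsilon$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $U$ on $\X$ and $V$ on $\Y$ from the corresponding part of Lemma~\ref{lem:noise}, and take $k\sim\Lambda$, all independent. Define three priors by
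\[
\Pi:\ \mu\propto e^U,\ b\propto e^V;\qquad
\Pi':\ a\propto e^U,\ \nu\propto e^V;\qquad
\Pi_0:\ a\propto e^U,\ b\propto e^V .
\]
Then $\Pi$ is forward, $\Pi'$ is backward, and the pair has full margins. The smoothness of $\log\mu$ follows from \eqref{eq:margins} and \eqref{eq:holder}.

Under $\Pi$ we have $a\propto\exp(U-I_kb)$. Conditionally on $(V,k)$, the priors $\Pi$ and $\Pi_0$ therefore differ by a fixed shift of $U$. In case (i), they are within a factor $\exp(\delta M(L))$ of each other. In case (ii), they are mutually absolutely continuous, and their distance is at most $\E\min\{1,\delta M(\|k\|_{s,s'})\}$, which tends to zero with $\delta$. The same bounds hold for $\Pi'$ and $\Pi_0$, by conditioning on $(U,k)$ and shifting $V$. It remains to take $\delta$ small.
\end{proof}

\subsection{Uniform Score Equivalence}

We now show that no other choice of priors can avoid the loss of $d$ derivatives. The next two lemmas assume the following.

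\begin{quote}
(H) The prior $\Pi$ is forward, $\Pi'$ is backward, and $C_0^{-1}\Pi'\le\Pi\le C_0\Pi'$ for some $C_0$. The support of the association prior of $\Pi$, in the uniform norm, contains $\K_L$. The law $\pi'$ is not a point mass.
\end{quote}

Cut $\X$ into $N=l^d$ equal cubes with lower corners $z_i$, and put $h=1/((r+1)l)$. Fix a smooth function $\varphi$ that is supported inside $(0,1)^d$ and equals $(-1)^r$ on $[\frac13,\frac23]^d$. For $\omega\in\{-1,1\}^N$, let $\kappa_\omega$ be the function $h^s\sum_i\omega_i\varphi((x-z_i)/h)$ minus its integral. With $Q_i=z_i+h[\frac13,\frac23]^d$, we have
\begin{equation}\label{eq:bumps}
\|\kappa_\omega\|_s\le C,\qquad \|\kappa_\omega\|\le Ch^s,\qquad \Delta_h\kappa_\omega=\omega_ih^s\ \text{ on }Q_i .
\end{equation}
The total volume of the $Q_i$ is $(3r+3)^{-d}$, whatever the value of $l$.

\begin{lemma}\label{lem:move}
Under (H), there is a constant $A>1$ with the following property. For all large $l$ and every $\omega$, there is a Markov kernel $R_\omega$ on $\mathcal P_X$ such that $\pi R_\omega\le A\pi$, and each of its moves $\mu\mapsto\tilde\mu$ has the form
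\[
\tilde\mu\propto\mu\exp(\lambda\kappa_\omega+\zeta),\qquad A^{-1}\le\lambda\le A,\qquad\|\zeta\|\le Ah^{2s}.
\]
\end{lemma}

\begin{proof}
As $\pi'$ is not a point mass, there is a function $g$ on $\Y$ with integral zero such that $\int g\nu$ is not $\pi'$-almost surely constant. On a cube, we take $g$ to be a polynomial. By \eqref{eq:bumps}, we may scale $g$ so that all the functions $k_\omega(x,y)=\kappa_\omega(x)g(y)$ lie in $\K_L$. Choose $c_1<c_2$ and $q>0$ such that the events $\int g\nu\le c_1$ and $\int g\nu\ge c_2$ both have $\pi'$-probability at least $q$. Put $\theta=c_2-c_1$.

The event $E=\{\|k-k_\omega\|\le h^{2s}\}$ has positive probability, and it depends only on $k$. As in \citet{byrne14}, the conditioned priors $\Pi_E$ and $\Pi'_E$ are therefore still forward and backward, with the same $\pi$ and $\pi'$. They are within a factor $C_0^2$ of each other. On $E$ we have $\|k\|\le Ch^s$, so for large $l$, \eqref{eq:margins} gives
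\begin{equation}\label{eq:close}
\Big|\int gb-\int g\nu\Big|\le\theta/4 .
\end{equation}

Given $\mu$, draw $(b,k)$ from $\Pi_E$ and compute $a$ from \eqref{eq:margins}. Next, draw an independent $\tilde\nu\sim\pi'$. Let $\tilde\mu$ and $\tilde b$ belong to the density with coordinates $(a,\tilde\nu,k)$. If $\mu\sim\pi$, the law of $(a,k)$ is at most $C_0^2$ times its law under $\Pi'_E$. The law of the new density is then at most $C_0^2\Pi'_E\le C_0^4\Pi_E$, and that of $\tilde\mu$ is at most $C_0^4\pi$.

Define $R_\omega$ by conditioning the two draws on $\int gb\le c_1+\theta/4$ and $\int g\tilde\nu\ge c_2$. The probability of this event does not depend on $\mu$, and by \eqref{eq:close} it is at least $q^2/C_0^2$. Hence $\pi R_\omega\le C_0^6q^{-2}\pi$.

Finally, $\tilde\mu\propto\mu\exp(I_k\tilde b-I_kb)$. On $E$, uniformly in $b$,
\[
I_kb=\int k(\cdot,y)b(y)\,dy+O(\|k\|^2)=\kappa_\omega\int gb+O(h^{2s}).
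\]
The move therefore has the stated form, with $\lambda=\int g\tilde b-\int gb$. By \eqref{eq:close}, $\lambda$ lies between $\theta/2$ and $2\|g\|$.
\end{proof}

Repeated moves write the signs $\omega$ into the density, from which they can be read back. As there are exponentially many choices of $\omega$, few densities can be smooth to begin with.

\begin{lemma}\label{lem:pack}
Assume (H) and let $l$ be large. Let $W_0$ be a real measurable function on $\X$, let $\tau>0$, and put $m=\lceil2A\tau h^{-s}\rceil$. Let $\mathcal G$ be the set of $\mu$ such that, for at least $9N/10$ indices $i$, we have $|\Delta_h(\log\mu-W_0)|<\tau$ on more than half of $Q_i$. Then, for every measurable $\ell\ge0$ on $\mathcal P_X$,
\begin{equation}\label{eq:pack}
2^{-N}\sum_\omega\int_{\mathcal G}\int\ell(\tilde\mu)\,R_\omega^m(\mu,d\tilde\mu)\,\pi(d\mu)\le A^me^{-N/4}\int\ell\,d\pi .
\end{equation}
\end{lemma}

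\begin{proof}
Put $\hat\omega_i(\mu)=1$ if $\Delta_h(\log\mu-W_0)>0$ on more than half of $Q_i$, and $\hat\omega_i(\mu)=-1$ otherwise. By \eqref{eq:bumps}, $m$ moves increase $\omega_i\Delta_h\log\mu$ on $Q_i$ by at least
\[
m(A^{-1}h^s-2^rAh^{2s})\ge mh^s/(2A)\ge\tau .
\]
If $\mu\in\mathcal G$, then $\hat\omega(\tilde\mu)$ therefore agrees with $\omega$ in at least $9N/10$ places. Since $\pi R_\omega^m\le A^m\pi$, the term of \eqref{eq:pack} indexed by $\omega$ is at most $A^m$ times the $\pi$-integral of $\ell$ over the densities with this agreement. For a fixed density, Hoeffding's inequality shows that the agreement holds for a proportion at most $e^{-N/4}$ of the $\omega$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $s,s',L>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $0<t<s-d$ and $s'>d'$. For every association prior carried by $\K_L$ and every $\varepsilon>0$, there are forward and backward priors with this association prior, with full margins and with $\log\mu\in C^t$, such that $|\log\BF_n|\le\varepsilon$ for all $n$ and all datasets. If the true margin satisfies $\log\mu_0\in C^s$, the forward posterior for $\mu$ contracts in $L^1$ at the rate $n^{-t/(2t+d)}$.
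\end{enumerate}
Conversely, let $\Pi$ and $\Pi'$ be any forward and backward priors for which $\log\BF_n$ is bounded over all $n$ and all datasets. Suppose that the support of the association prior of $\Pi$ contains $\K_L$, and that $\pi'$ is not a point mass.
\begin{enumerate}[label=(\roman*),start=2]
\item Then $s>d$, and $\Pi(\log\mu\in C^t)=0$ for every $t>s-d$.
\item Let the data be drawn from any density whose margin $\mu_0$ is bounded away from zero. Then for some $c>0$, in probability,
\[
\Pi\big(\|\mu-\mu_0\|_{L^1}\le c\,n^{-(s-d)/(2s-d)}\mid\mathcal D\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim of (i) follows from Lemmas~\ref{lem:bf} and~\ref{lem:construct}. The rate is checked in \ref{app:rate}. In the converse, (H) holds by Lemma~\ref{lem:bf}. Put $u=\max(s-d,0)$ and $\tau=\eta h^u$, where $\eta\le1$ is a small constant. As $s-u\le d$, we have $m\le C\eta N$ for large $l$. Here and below, $C$ does not depend on $\eta$.

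For (ii), apply \eqref{eq:pack} with $W_0=0$ and $\ell=1$. For small $\eta$, it gives $\pi(\mathcal G)\le e^{-N/8}\to0$. If $h^{-u}\Delta_h\log\mu\to0$ in measure, then $\mu\in\mathcal G$ for all large $l$. By Fatou's lemma, such $\mu$ form a $\pi$-null set. If $s\le d$, this set is all of $\mathcal P_X$, which is impossible. If $s>d$, it contains every $\mu$ with $\log\mu\in C^t$ for some $t>u$.

For (iii), we have $u=s-d$. Take $l=\lceil n^{1/(2u+d)}\rceil$, so that $nh^{2u}\le N$ and $h^u$ is of order $n^{-(s-d)/(2s-d)}$. Let $W_0=\log\mu_0$ and $\ell(\mu)=\prod_j\mu(x_j)$. As $\Pi$ is forward, the posterior for $\mu$ is proportional to $\ell\,d\pi$.

Let $\mathcal B$ be the $L^1$ ball of radius $\eta'h^u$ about $\mu_0$, where $\eta'\le1$. For $\mu\in\mathcal B$, Markov's inequality gives $|\log(\mu/\mu_0)|<2^{-r}\tau$ outside a set of volume $C\eta'/\eta$. Hence $\mathcal B\subseteq\mathcal G$ when $\eta'/\eta$ is small.

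After $m$ moves, $\tilde\mu\propto\mu\exp(\lambda\kappa_\omega+\zeta)$, where $0\le\lambda\le Am$, $\|\lambda\kappa_\omega\|\le C\eta h^u$ and $\|\zeta\|\le C\eta h^{2u}$. Write $S_\omega=\sum_j\{\kappa_\omega(x_j)-\int\kappa_\omega\mu_0\}$. For $\mu\in\mathcal B$, Hoeffding's lemma gives
\begin{align*}
\log\frac{\ell(\tilde\mu)}{\ell(\mu)}
&\ge-Am|S_\omega|-n\|\lambda\kappa_\omega\|\,\|\mu-\mu_0\|_{L^1}-\tfrac n2\|\lambda\kappa_\omega\|^2-2n\|\zeta\|\\
&\ge-Am|S_\omega|-C\eta N .
\end{align*}
Now $\E(AmS_\omega)^2\le C\eta^2N$. So, with probability at least $1-C/N$, we have $Am|S_\omega|\le\eta N$ for at least half of the $\omega$. On this event, \eqref{eq:pack} yields
\[
\tfrac12e^{-C\eta N}\int_{\mathcal B}\ell\,d\pi\le A^me^{-N/4}\int\ell\,d\pi .
\]
For small $\eta$, the posterior probability of $\mathcal B$ is therefore at most $2e^{-N/8}$.
\end{proof}

An association prior with full support in $\K$ meets the support condition with $s=d$. For such a prior, the log Bayes factor is unbounded whenever $\pi'$ is not a point mass. It is then natural to ask only that the two scores be close with high probability.

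\subsection{Score Equivalence in Probability}

\begin{definition}[Mat\'ern association prior]
Let $Z$ be a centred Gaussian field with covariance $K_X(x-x')K_Y(y,y')$. Suppose that the spectral density $\varrho(\omega)$ of $K_X$ lies between two positive multiples of $(1+|\omega|)^{-2s-d}$. Let $K_Y$ be the identity matrix if $\Y$ is finite, and otherwise a covariance of the same type with exponents $s'>0$ and $d'$. Subtract from $Z$ its integral over $y$, and then subtract from the result its integral over $x$. The law of this element of $\K$ is a \emph{Mat\'ern association prior} of smoothness $(s,s')$.
\end{definition}

For finite $\Y$, this is the usual Gaussian process prior for multinomial logistic regression. Almost surely, $\|k\|_{\sigma,\sigma'}<\infty$ for all $\sigma<s$ and $\sigma'<s'$. Indeed, a field with covariance $K_X$ has paths in $C^\sigma$, and each increment $Z(\cdot,y)-Z(\cdot,y')$ is a scalar multiple of such a field. So Kolmogorov's criterion applies to the $C^\sigma$-valued process indexed by $y$, and likewise with the variables exchanged.

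We now define the rule. Put $u=\max(s-d/2,0)$, $h_j=2^{-j}/r$ and $\X_0=[0,\frac12]^d$, and write $\Delta_j$ for $\Delta_{h_j}$, where $j\ge1$. Let $\psi_j$ truncate a real number to $[-\tau_j,\tau_j]$, where $\tau_j=j^{1/4}h_j^u$. For a box $B\subseteq\X_0$ with rational vertices, and $y_0$ in a fixed countable dense subset of $\Y$, let
\[
T_j(B,y_0)=h_j^{-2s}\int_B\psi_j\big(\Delta_j\log\mu(x)\big)\,\Delta_jk(x,y_0)\,dx .
\]
This measures the correlation, at scale $h_j$, between the density of $X$ and the association. Let $\mathcal F$ be the set of $p\in\mathcal P$ such that
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item $\tau_j^{-1}\Delta_j\log\mu\to0$ in measure on $\X_0$;
\item $J^{-1}\sum_{j\le J}T_j(B,y_0)\to0$ for every $B$ and $y_0$.
\end{enumerate}
The set $\mathcal F$ is Borel, and its definition uses only $s$, $d$ and $\Y$.

We record some properties of $\xi_j=h_j^{-s}\Delta_jk$ under a Mat\'ern association prior. Let $K$ be the kernel $K_Y$ centred in both arguments. Then $\xi_j$ has covariance $\rho_j(x-x')K(y,y')$, where $\rho_j$ has the spectral density
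\begin{align*}
\varrho_j(\omega)&=h_j^{-2s}|e^{ih_j\omega_1}-1|^{2r}\varrho(\omega)\\
&\le Ch_j^d\min\{(h_j|\omega|)^{2r-2s-d},(h_j|\omega|)^{-2s-d}\}.
\end{align*}
Summing over the dyadic scales gives the first bound below, and integrating after the substitution $\omega\mapsto\omega/h_j$ gives the second:
\begin{equation}\label{eq:spectral}
\sum_jh_j^{-d}\varrho_j(\omega)\le C,\qquad C^{-1}\le\rho_j(0)\le C .
\end{equation}

\begin{lemma}\label{lem:forward}
Under any forward prior with a Mat\'ern association prior of smoothness $(s,s')$, condition (F2) holds almost surely.
\end{lemma}

\begin{proof}
Condition on $\mu$, which leaves the law of $k$ unchanged. The functions $g_j=1_B\,\psi_j(\Delta_j\log\mu)$ are then fixed, and $\|g_j\|_{L^2}\le\tau_j$. The sum $\sum_{j\le J}T_j$ is centred Gaussian, with variance at most
\[
C\int\Big(\sum_{j\le J}h_j^{-s}|\hat g_j|\,\varrho_j^{1/2}\Big)^2d\omega
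\le C\sum_{j\le J}h_j^{d-2s}\tau_j^2\le CJ^{3/2}.
\]
The first inequality uses Cauchy--Schwarz, \eqref{eq:spectral} and Plancherel's identity. The second uses $2u+d\ge2s$. The average in (F2) thus has variance at most $CJ^{-1/2}$. The Gaussian tail bound and the Borel--Cantelli lemma show that it tends to zero. There are only countably many pairs $(B,y_0)$.
\end{proof}

\begin{lemma}\label{lem:backward}
Under a Mat\'ern association prior of smoothness $(s,s')$, almost every $k$ has the following property. For every $a\in\mathcal P_X$, there is at most one $b\in\mathcal P_Y$ with $(a,b,k)\in\mathcal F$.
\end{lemma}

\begin{proof}
We first choose the set of $k$. For each $x$, the process $\xi_j(x,\cdot)$ is distributed as $\rho_j(0)^{1/2}$ times a fixed continuous Gaussian process with covariance $K$. So $S_j(x)=\sup_y|\xi_j(x,y)|$ satisfies $\E S_j(x)^4\le C$. For each $(B,y_0)$, let
\[
A_j(y)=\int_B\xi_j(x,y_0)\xi_j(x,y)\,dx-\rho_j(0)\,|B|\,K(y_0,y).
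\]
This has mean zero. By the formula for Gaussian fourth moments, Plancherel's identity and \eqref{eq:spectral},
\[
\E A_j(y)^2\le C\int\rho_j^2\le C\int\varrho_j^2\le Ch_j^d .
\]
By Cauchy--Schwarz, the expected modulus of continuity of $A_j$ is at most a constant times the root mean square modulus of the fixed Gaussian process. Approximating $\Y$ by a finite set therefore gives $\E\|A_j\|\to0$.

Hence there is a deterministic sequence of values of $J$ along which, almost surely, the first statement below holds for all $(B,y_0)$. By Fatou's lemma, almost every $k$ has a further subsequence along which the second also holds:
\begin{equation}\label{eq:good}
\frac1J\sum_{j\le J}\|A_j\|\to0,\qquad \frac1J\sum_{j\le J}\int_{\X_0}S_j^4=O(1).
\end{equation}
Fix such a $k$, with the H\"older regularity noted above. From now on, $J$ runs through its subsequence.

Suppose that $(a,b,k)$ and $(a,\tilde b,k)$ both belong to $\mathcal F$. Mark the quantities of the second density with a tilde, and put $H(x,y)=\tilde F(y\mid x)-F(y\mid x)$. By \eqref{eq:margins}, $\log\tilde\mu-\log\mu$ differs from $I_k\tilde b-I_kb$ by a constant. The estimate in \ref{app:chain} gives, uniformly in $x$,
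\[
h_j^{-s}\Delta_j(\log\tilde\mu-\log\mu)(x)=\int\xi_j(x,y)H(x,y)\,dy+o(1).
\]
For large $j$, this is at most $2S_j(x)+1$ in absolute value. By (F1), the set on which either truncation is active has volume tending to zero. As $\psi_j$ is $1$-Lipschitz, Cauchy--Schwarz on that set gives
\[
\tilde T_j-T_j=\int_B\xi_j(x,y_0)\int\xi_j(x,y)H(x,y)\,dy\,dx+o(1)\Big(1+\int_{\X_0}S_j^4\Big)^{1/2}.
\]
By \eqref{eq:good}, the average of the last term over $j\le J$ tends to zero.

The map $x\mapsto H(x,\cdot)$ is continuous into $L^1(\Y)$. Cut $B$ into small rational boxes, on each of which this map is within $\eta$ of a constant. Replacing it by these constants changes the average of the main term by $O(\eta)$, by the second part of \eqref{eq:good}. Apply the first part on each small box, and then let $\eta\to0$. We obtain
\[
\frac1J\sum_{j\le J}(\tilde T_j-T_j)=\Big(\frac1J\sum_{j\le J}\rho_j(0)\Big)\int_B\int K(y_0,y)H(x,y)\,dy\,dx+o(1).
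\]
The left side tends to zero by (F2), and $\rho_j(0)\ge C^{-1}$. So the double integral vanishes for every $B$ and $y_0$.

By continuity, $\int K(y_0,y)H(x,y)\,dy=0$ for all $x\in\X_0$ and $y_0\in\Y$. Since $H(x,\cdot)$ has integral zero, it follows that
\[
\iint K_Y(y,y')H(x,y)H(x,y')\,dy\,dy'=0 .
\]
The kernel $K_Y$ is the identity or has a positive spectral density, so $H(x,\cdot)=0$. By \eqref{eq:margins}, $\tilde b=b$.
\end{proof}

\begin{theorem}\label{thm:prob}
Let $\Lambda$ be a Mat\'ern association prior of smoothness $(s,s')$, and consider priors whose association prior is $\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $0<t<s-d/2$ and $s'>d'/2$. For every $\varepsilon>0$, there are forward and backward priors, with full margins and with $\log\mu\in C^t$, that are mutually absolutely continuous and within $\varepsilon$ in total variation.
\item Every backward prior with non-atomic $\pi'$ has $\Pi'(\mathcal F)=0$.
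\item If $s\le d/2$, every forward prior has $\Pi(\mathcal F)=1$. If $s>d/2$, this holds for every forward prior under which $\log\mu\in C^{s-d/2}$ almost surely.
\end{enumerate}
For any two priors as in (ii) and (iii), almost surely $\BF_n\to\infty$ under $\Pi$ and $\BF_n\to0$ under $\Pi'$.
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{lem:construct} with exponents slightly below $s$ and $s'$. For (ii), condition on $(a,k)$. The densities $b$ and $\nu$ then determine each other, so by Lemma~\ref{lem:backward} at most one value of $\nu$ leads to a density in $\mathcal F$. The conditional law of $\nu$ is $\pi'$, which gives this value probability zero. For (iii), condition (F2) holds by Lemma~\ref{lem:forward}. If $u=0$, then (F1) holds for every $\mu$. If $\log\mu\in C^u$, then $\Delta_j\log\mu=O(h_j^u)=o(\tau_j)$, so (F1) holds again. The final statement follows from Lemma~\ref{lem:bf}.
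\end{proof}

When $\Y$ is a cube, the theorem also applies with the variables exchanged. Among pairs with non-atomic $\pi$ and $\pi'$, a Mat\'ern association prior therefore admits a pair that is not mutually singular if and only if $s>d/2$ and $s'>d'/2$.

\section{Analysing a Binary Outcome}
\label{sec:example}

Let $X\in[0,1]$ be the level of a biomarker, and let $Y\in\{0,1\}$ record a disease. The forward order says that the biomarker influences the disease, and the backward order says that it is a symptom. Write
\[
\operatorname{logit}\Pr(Y=1\mid X=x)=\beta+z(x),\qquad \int z=0,
\]
so that $k(x,y)=(y-\frac12)z(x)$. The priors of Lemma~\ref{lem:construct} take a simple form. In the forward order, $X$ has density proportional to $e^{U}$, and $\beta=V(1)-V(0)$. In the backward order, the log odds of disease are $V(1)-V(0)$, and the density of $X$ given $Y=y$ is proportional to $\exp\{U(x)+(y-\frac12)z(x)\}$. We compare three priors for the risk curve $z$, always with a non-atomic prior on the prevalence.

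First, let the support of the prior be a ball of centred functions in $C^2$. By Theorem~\ref{thm:uniform}, we can arrange that the Bayes factor never leaves $[0.99,1.01]$. If the true log density of $X$ is in $C^2$, the forward posterior can learn it at the rate $n^{-c}$ for any chosen $c<1/3$. No pair of priors with a bounded log Bayes factor improves on $n^{-1/3}$, although the minimax rate for such densities is $n^{-2/5}$.

Second, let $z$ be a centred Mat\'ern process of smoothness $3/2$. This prior has full support, so some datasets give arbitrarily strong evidence about the order. By Theorem~\ref{thm:prob}, such datasets can be made as improbable as we wish, using a log density of $X$ in $C^t$ for any chosen $t<1$. However, if the forward prior makes that log density Lipschitz, the Bayes factor selects the generating order almost surely.

Third, let $z$ be a centred Ornstein--Uhlenbeck process, so that $s=1/2$. The Bayes factor then selects the generating order almost surely, for every choice of the remaining priors.

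\section{Discussion}
\label{sec:discussion}

\citet{hughes22} proposed that a prior which departs from mass conservation can be regarded as containing causal information. For a continuous variable, path uniformity leads to the degenerate score of Example~\ref{ex:bdepu}, and our theorems say when the causal information in a prior on densities can be made negligible. This happens when the prior for the first margin is rough enough to absorb the term $I_kb$ that a change of order adds to it. An analyst who wants the score to be neutral must therefore accept a rougher margin. An analyst who wants to infer the order from a Bayes factor should be aware that its behaviour is governed by the assumed difference in smoothness.

Some uncertainty about the margins is needed for the negative results. A prior on densities with fixed uniform margins is both forward and backward, and gives exact score equivalence. Also, Theorem~\ref{thm:prob} concerns densities drawn from the priors, and it is asymptotic. Every fixed density belongs to both models, and we give no sample size at which the order can be read off. The scores that we construct have no closed form.

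Several cases remain open. Theorem~\ref{thm:uniform} does not decide whether margins of smoothness exactly $s-d>0$ are possible. Our lower bound for Gaussian priors uses a covariance that factorises between $x$ and $y$. Finally, we have treated two variables. If they have a continuous common parent, the shift $I_kb$ inherits the roughness of $b$ in that parent, and our construction no longer applies.

\appendix

\section{Differences of $I_kb$}\label{app:chain}

Suppose that $\sup_y\|k(\cdot,y)\|_\sigma<\infty$ for every $\sigma<s$. We show that, uniformly in $x\in\X_0$ and in $b$,
\[
\Delta_hI_kb(x)=\int\Delta_hk(x,y)F(y\mid x)\,dy+o(h^s).
\]
Choose a non-integer $\sigma<s$ with $\sigma+\min(\sigma,1)>s$. For $0\le v\le rh$, write $k(x+ve_1,\cdot)=P_v+E_v$, where $P_v$ is the Taylor polynomial in $v$ of degree $\lfloor\sigma\rfloor$. Its coefficients are bounded functions of $y$. Moreover, $\|E_v\|\le Ch^\sigma$ and $\|P_v-P_0\|\le Ch$.

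Consider $\Phi(w)=\log\int e^{w}b\,dy$, defined for bounded functions $w$. Its derivatives are joint cumulants, so those of each positive order are bounded uniformly in $w$ and $b$. Its first derivative at $P_0$ is integration against $F(\cdot\mid x)$. Hence
\[
I_kb(x+ve_1)=\Phi(P_v)+\int E_v(y)F(y\mid x)\,dy+O(h^{\sigma+\min(\sigma,1)}).
\]
Take the difference of order $r$ in $v$. The first term contributes $O(h^r)$. The difference of $E_v$ equals $\Delta_hk(x,\cdot)$, because $P_v$ has degree less than $r$. This proves the estimate.

\section{Contraction Rate Calculations}\label{app:rate}

We prove the rate in Theorem~\ref{thm:uniform}(i). Let $\epsilon=n^{-t/(2t+d)}$, so that $n\epsilon^2=\epsilon^{-d/t}$. By Theorem~2.1 of \citet{ghosal00}, the posterior contracts at rate $\epsilon$ in Hellinger distance, and so in $L^1$, under two conditions. First, some set of prior probability at least $1-e^{-5n\epsilon^2}$ has log packing number at most $n\epsilon^2$ at radius $\epsilon$. Second, the prior gives probability at least $e^{-n\epsilon^2}$ to the densities for which the first two moments of $\log(\mu_0/\mu)$ under $\mu_0$ are at most $\epsilon^2$. For densities proportional to $e^v$ and $e^w$ with $\|v-w\|\le1$, the Hellinger distance is $O(\|v-w\|)$ and these moments are $O(\|v-w\|^2)$ \citep[Lemma~3.1]{vaart08}. We may therefore work with $U$ in the uniform norm, at radius $o(\epsilon)$.

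Use the notation of Lemma~\ref{lem:noise}(i). As $\gamma>t+d$, there is $t_1\in(t,\gamma-d)$ with $\gamma/t_1>1+d/t$. Choose $J$ so that $2^J$ is of order $\epsilon^{-1/t_1}$. Then
\[
2^{Jd}\log n=o(n\epsilon^2),\qquad 2^{-J(\gamma-d)}+2^{-J\gamma}n\epsilon^2=o(\epsilon).
\]
The Gamma variables $\Gamma_j=\delta2^{j\gamma}\|U_j\|$ satisfy $\Pr(\Gamma_j>2N_j+2z)\le e^{-z}$. Take $z=6n\epsilon^2+j$. Outside an event of probability $2e^{-6n\epsilon^2}$, we then have, for large $n$,
\[
\Big\|\sum_{j\le J}U_j\Big\|\le n,\qquad \sum_{j>J}\|U_j\|=o(\epsilon).
\]
The ball of radius $n$ in $\mathcal T_J$ has log covering number $O(2^{Jd}\log n)$ at radius $1/n$. This gives the first condition.

Next, $\Pr(\Gamma_j\le1/n)\ge e^{-1}n^{-N_j}/N_j!$. Using this for $j\le J$, together with the bound on the independent tail, we find that $\|U\|=o(\epsilon)$ with probability at least $\exp(-C2^{Jd}\log n)$. By Lemma~\ref{lem:noise}(i), shifting this event by $\log\mu_0\in C^s$ costs only a constant factor. This gives the second condition.

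\end{document}
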